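\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LC}{\texttt{LC-SARAH}}
\newcommand{\GS}{\texttt{GT-SARAH}}
\newcommand{\Cone}{\mathsf{Cone}}
\newcommand{\Diff}{\mathsf{Diff}}

\title{Decentralized non-convex finite-sum optimization\\
without a computation-communication trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed network of $n$ nodes, each holding $m$ smooth non-convex costs, seeks an $\epsilon$-accurate stationary point of the average of all $N=nm$ costs. Let $\Lambda=L\Delta\epsilon^{-2}$, where $L$ is the mean-squared smoothness constant and $\Delta$ bounds the initial optimality gap. Let $1-\lambda$ be the spectral gap of a doubly stochastic weight matrix and $D$ the diameter of the network. We give a method, \LC, that uses $O(N+\sqrt N\Lambda)$ component gradients, $O(D+\Lambda/(1-\lambda))$ communication rounds, and $O(n+\sqrt{n/(1-\lambda)}\,\Lambda)$ messages in expectation. These bounds hold in a single run, for all $n$, $m$ and $\lambda$, with no logarithmic factors. In the worst case over such networks, each is optimal up to a universal constant among randomized algorithms, and so is the parallel computation time of the method. This removes the big-data condition and the trade-off between gradients and rounds from the \GS\ theorem of Xin, Khan and Kar. The main idea is to run gradient tracking with sparse random mixing matrices and to execute only the operations that influence one randomly chosen node.
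\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{P}
\min_{x\in\R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^mf_{i,j}(x),
\end{equation}
in which the smooth, possibly non-convex costs $f_{i,1},\dots,f_{i,m}$ can be evaluated only at node $i$ of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Starting from a common point $x^0$ with $F(x^0)-\inf F\le\Delta$, the nodes must find $\widehat x$ such that $\E\|\nabla F(\widehat x)\|^2\le\epsilon^2$. The graph has directed diameter $D$ and carries a doubly stochastic matrix $W$ with second largest singular value $\lambda$. We write
\[
N:=nm,\qquad \chi:=(1-\lambda)^{-1},\qquad \Lambda:=L\Delta\epsilon^{-2}.
\]
A single machine solves \eqref{P} with $O(N+\sqrt N\Lambda)$ component gradients \cite{spider}. We ask how little a network can communicate while doing no more work than that.

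\subsection{Challenges with GT-SARAH}
Xin, Khan and Kar \cite{xkk} combine gradient tracking with the \texttt{SARAH} estimator \cite{sarah}. Their main theorem states that, with local minibatch size $B\in[1,m]$, \GS\ needs
\begin{align*}
&O\big(\max\{nB\chi^2,\ \sqrt N,\ m^{1/3}n^{2/3}B^{1/3}\chi\}\,\Lambda'\big)&&\text{gradients, and}\\
&O\big(\max\{\chi^2,\ (m/n)^{1/2}B^{-1},\ (m/n)^{1/3}B^{-2/3}\chi\}\,\Lambda'\big)&&\text{rounds,}
\end{align*}
where $\Lambda'=\Lambda+\frac1{n\epsilon^2}\sum_i\|\nabla f_i(x^0)\|^2$. This leaves three difficulties.

(i) The factor $\sqrt N$ is reached only if $n=O(\sqrt N\chi^{-3})$, and then at the price of $O(\chi^3\Lambda')$ rounds. Reducing the rounds increases the gradients.

(ii) Every node computes in every iteration. This costs $n\Lambda$ gradients, which exceeds $\sqrt N\Lambda$ when $n>m$. One may instead activate a few random nodes, but spreading their gradients through the network before each step costs a factor $\log n$ in rounds, even on a bounded-degree expander.

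(iii) Every link is used in every round, so the total traffic is $|\mathcal E|$ times the number of rounds.

\subsection{Main contributions}
We propose \LC\ (light-cone \texttt{SARAH}) and analyze it under the smoothness and network assumptions of \cite{xkk}.

(i) For all $n,m,\lambda$, it uses $O(N+\sqrt N\Lambda)$ gradients and, in the same run, $O(D+\min\{\chi,D\}\Lambda)$ rounds. To our knowledge, no earlier method attains both bounds for $n\gg m$, even when $W$ is symmetric and $\chi=O(1)$. The initial local gradients do not enter the bounds.

(ii) The same run sends $O(n+\sqrt{n\chi}\,\Lambda)$ messages in expectation, and $O(n+\sqrt n\chi^{1/4}\Lambda)$ if $W$ is symmetric. In each case the coefficient of $\Lambda$ is at most the square root of the best earlier one in Table~\ref{tab}.

(iii) Its parallel computation time is $O(m+(1+\sqrt{m/n})\Lambda)$. Linear speedup therefore holds for all $n\le m$, whatever the spectral gap.

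(iv) We prove lower bounds on rounds, messages and parallel time for arbitrary randomized algorithms. With the gradient lower bound of \cite{ptj}, they show that all four costs are optimal up to universal constants over doubly stochastic networks with given $n$ and $\lambda$.

There are two qualifications. Unlike \GS, the method routes messages, so the nodes must know the network and share a random seed. Also, within the subclass of symmetric matrices we prove optimality of the gradient count, the parallel time and the message count only. There the number of rounds is $O(\sqrt\chi\,(1+\Lambda)\log n)$, within a factor $\log n$ of accelerated gossip.

\subsection{Related work}
\texttt{D-GET} \cite{dget} preceded \GS. For symmetric $W$, \texttt{DESTRESS} \cite{destress} and \texttt{DEAREST} \cite{dearest} improved on both through accelerated multi-step gossip. \texttt{DEAREST} takes $O(\sqrt\chi\Lambda)$ rounds. It draws $\lceil6\sqrt{m/n}\rceil$ samples at every node in a typical iteration, so its gradient count includes the term $n\Lambda$. The revised method in \cite{dearest2} removes that term and uses global smoothness constants, with logarithmic factors in the rounds. \texttt{GT-PAGE} \cite{gtpage} allows non-symmetric and time-varying matrices. Token methods \cite{walkman,even} aim at few messages; the bound in \cite{even} is $\Lambda$ times a hitting time, which is $\Omega(n)$.

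Several of our tools come from elsewhere. The inner recursion is essentially that of \GS. Our mixing matrices are those of the voter model, whose backward paths are coalescing random walks \cite{voter}. Evaluating a distributed algorithm at one node by exploring its past is a principle of sublinear-time algorithms \cite{pr}. The outer estimator is a variant of nested variance reduction \cite{snvrg}, and distances are bounded by the polynomial method \cite{cfm}. Our hard function adapts the radial map and threshold gate that Peng, Tang and Jia \cite{ptj} use for centralized finite sums, building on \cite{cdhs}. Splitting a chain between distant groups of nodes is the standard way to bound rounds from below \cite{scaman,sunhong}.

\begin{table}[ht]
\centering\small
\caption{Coefficients of $\Lambda$ (of $\Lambda'$ for \GS) in the upper bounds, up to constants. Start-up terms are omitted and $\widetilde O$ hides logarithms. Each entry for \GS\ is optimized over $B$ separately.}\label{tab}
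\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}\hline
Algorithm&Gradients&Rounds&Messages&$W$\\\hline
\GS\ \cite{xkk}&$\sqrt N+n\chi^2+n^{2/3}m^{1/3}\chi$&$\chi^2$&$|\mathcal E|\chi^2$&general\\
\texttt{GT-PAGE} \cite{gtpage}&$\sqrt{nN}$&$\chi$&$|\mathcal E|\chi$&general\\
\LC&$\sqrt N$&$\min\{\chi,D\}$&$\sqrt{n\chi}$&general\\\hline
\texttt{DEAREST} \cite{dearest}&$\sqrt N+n$&$\sqrt\chi$&$|\mathcal E|\sqrt\chi$&symmetric\\
\texttt{DEAREST} \cite{dearest2}&$\sqrt N$&$\widetilde O(\sqrt\chi)$&$\widetilde O(|\mathcal E|\sqrt\chi)$&symmetric\\
\LC&$\sqrt N$&$\min\{\chi,D\}$&$\sqrt n\chi^{1/4}$&symmetric\\\hline
\end{tabular}
\end{table}

\subsection{Paper outline and notation}
Section~\ref{alg} builds the method, Section~\ref{res} states the theorems, and Section~\ref{ana} derives them from lemmas that are proved in the appendices.

The norm $\|\cdot\|$ is Euclidean or spectral, and $J=\frac1n\mathbf1\mathbf1^\top$. For $Z\in\R^{n\times p}$ with rows $Z_i$, put $\overline Z=\frac1n\sum_iZ_i$ and $|Z|^2=\frac1n\sum_i\|Z_i\|^2$. For random $Z$, put $\|Z\|_*=(\E|Z|^2)^{1/2}$. A vector is identified with the array whose rows all equal it. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

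\section{Algorithm development: \LC}\label{alg}
A fixed root node could run a centralized method by collecting sampled gradients, but each step would take about $D$ rounds, and $D$ may be of order $\chi\log n$. We therefore want the progress of $H\approx D/\chi$ gradient steps from each trip across the network.

Gradient tracking makes that progress in $O(\chi H)$ rounds, but it occupies all nodes. Suppose, however, that each node mixes only eight values per step. Then the final state of one node depends on at most $9^H$ nodes, its \emph{light cone}, and all other nodes can skip their computations. The spectral gap forces $n$ to be exponentially large in $D/\chi$, so this cone is small compared with $\sqrt n$.

\subsection{Detailed implementation}
Let $\alpha=1/(8L)$ and $\tau=\lceil2\chi\rceil$. All random draws below are independent.

\paragraph{Sparse mixing.} A \emph{pull matrix} has independent rows, and its row $i$ is the $r$-th unit vector with probability $w_{ir}$. Applying it means that each node copies the value of one random in-neighbor, possibly itself. From $8\tau$ independent pull matrices form
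\begin{equation}\label{M}
M=\frac18\sum_{c=1}^8P_{c,\tau}\cdots P_{c,1}.
\end{equation}
Each row of $M$ sums to one and has at most eight nonzero entries.

\paragraph{Inner loop $\Cone(x,v,h)$.} Set $X_i^0=x$ and $Y_i^0=v$ for all $i$. For $u=0,\dots,h-1$, draw a copy $M_u$ of \eqref{M} and, for each $i$, a uniform index $j=j(i,u)$, and let
\begin{equation}\label{inner}
X^{u+1}=M_u(X^u-\alpha Y^u),\qquad
Y_i^{u+1}=(M_uY^u)_i+\nabla f_{i,j}(X_i^{u+1})-\nabla f_{i,j}(X_i^u).
\end{equation}
Return $X^h_\iota$, where $\iota$ is a uniformly random node.

For $h\le1$ the result is $x-h\alpha v$, and the root computes it alone. For $h\ge2$, the nodes use the shared seed to determine the light cone
\[
U_h=\{\iota\},\qquad U_u=U_{u+1}\cup\{r:(M_u)_{ir}>0\text{ for some }i\in U_{u+1}\}.
\]
The root sends $(x,v)$ to $U_0$, only the rows of $(X^u,Y^u)$ indexed by $U_u$ are computed, and $\iota$ returns the result to the root. The output is exactly that of the full recursion \eqref{inner}.

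\paragraph{Sampled difference $\Diff(x,y,b)$.} Select $\min\{b,n\}$ distinct nodes uniformly at random. Each selected node $i$ draws $\lceil b/n\rceil$ independent uniform indices $j$. The root receives the average of all the resulting vectors $\nabla f_{i,j}(x)-\nabla f_{i,j}(y)$, along trees described in Appendix~\ref{app:cost}.

\paragraph{Outer loop.} The parameters are integers $H,T\ge1$ and $K\ge0$, a multiple $q$ of $2^K$, and batch sizes $b_0,\dots,b_K$. For $t\ge1$, let $\ell(t)$ be the largest $\ell\le K$ such that $2^\ell$ divides $t$, and let $t^-=t-2^{\ell(t)}$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} \LC\ at the root
\begin{enumerate}
\item For $t=0,\dots,T-1$:
\begin{enumerate}
\item if $q$ divides $t$, collect $v^t=\nabla F(x^t)$;\\
otherwise set $v^t=v^{t^-}+\Diff(x^t,x^{t^-},b_{\ell(t)})$;
\item set $x^{t+1}=\Cone(x^t,v^t,H)$.
\end{enumerate}
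\item For $(t,h)$ uniform on $\{0,\dots,T-1\}\times\{0,\dots,H-1\}$, compute $\widehat x=\Cone(x^t,v^t,h)$ and send it to all nodes.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Main results}\label{res}
\subsection{Assumptions}
\begin{assumption}\label{A1}
The $f_{i,j}$ are differentiable, $F(x^0)-\inf F\le\Delta$ with $\Delta>0$, and
\[
\frac1m\sum_{j=1}^m\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2\qquad\text{for all }i,x,y.
\]
\end{assumption}
\begin{assumption}\label{A2}
The matrix $W=(w_{ir})$ is nonnegative and doubly stochastic, $w_{ir}=0$ unless $r=i$ or $r$ can send to $i$, and $\lambda=\|W-J\|<1$.
\end{assumption}
Both hold in the setting of \cite{xkk}. The first makes each $f_i$ and $F$ $L$-smooth. Define
\[
\kappa:=\begin{cases}\sqrt\chi&\text{if $W$ is symmetric,}\\ \chi&\text{otherwise,}\end{cases}
\qquad\qquad\bar\kappa:=\min\{\kappa,n\}.
\]
In a \emph{parallel step}, each node evaluates at most one component gradient. A \emph{message} of \LC\ consists of at most two vectors of $\R^p$ sent across one edge. In a \emph{round}, each edge carries at most one message.

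\begin{remark}
We take $\mathcal G$, $W$ and the seed as common knowledge. They can be flooded through the network once, and this set-up, which involves no vectors of $\R^p$, is not counted. The lower bounds grant the same knowledge.
\end{remark}

\subsection{Complexities of \LC}
Choose
\begin{equation}\label{HT}
H=\max\big\{1,\lfloor\min\{D/(20\chi),\Lambda\}\rfloor\big\},\qquad T=\lceil32\Lambda/H\rceil .
\end{equation}
Let $2^K$ and $q$ be the largest powers of two not exceeding $\sqrt{n/\bar\kappa}/H$ and $\sqrt N/H$, respectively. Lemma~\ref{geo}(b) guarantees $1\le2^K\le q$. Finally, set
\begin{equation}\label{batch}
b_\ell=\big\lceil4H^2\,4^\ell\,2^{(K-\ell)/3}\big\rceil\quad(\ell<K),\qquad b_K=H^22^Kq.
\end{equation}

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, \LC\ with these parameters delivers to all nodes the same point $\widehat x$, which satisfies $\E\|\nabla F(\widehat x)\|^2\le\epsilon^2$. It uses
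\begin{align*}
&O\big(N+\sqrt N\,\Lambda\big)&&\text{component gradients in total,}\\
&O\big(m+(1+\sqrt{m/n})\,\Lambda\big)&&\text{parallel steps,}\\
&O\big(D+\min\{\chi,D\}\,\Lambda\big)&&\text{rounds, and}\\
&O\big(n+\sqrt{n\bar\kappa}\,\Lambda\big)&&\text{messages.}
\end{align*}
The first three bounds hold on every sample path, and the last holds in expectation. Moreover, $D=O(\min\{n,\kappa\log n\})$.
\end{theorem}

\subsection{Lower bounds}
An \emph{$R$-bounded algorithm} runs for at most $R$ rounds and may use shared randomness. Each round begins with at most $R$ parallel steps, in which nodes query values and gradients of their own components at arbitrary points. Then each node either stays silent or sends arbitrary data to its out-neighbors, which counts as one \emph{transmission}. A lower bound on transmissions is also one on messages. The algorithm is \emph{correct} if, on every instance satisfying Assumption~\ref{A1} with $x^0=0$, each node outputs a point $\widehat x$ with $\E\|\nabla F(\widehat x)\|^2\le\epsilon^2$. Costs are expected costs on the worst instance. The budget $R$ is arbitrary and affects only the dimension of the hard instance.

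\begin{theorem}\label{lower}
There is a universal $c_0$ with the following property. Let $n\ge2$, $m\ge1$, $\lambda\in[0,1)$, $\Lambda\ge c_0$ and $R$ be given, and let $p$ be sufficiently large.
\begin{enumerate}
\item[(a)] On every network, a correct $R$-bounded algorithm needs $\Omega(D)$ rounds and $\Omega(n)$ transmissions.
\item[(b)] On some network satisfying Assumption~\ref{A2} with this $n$ and $\lambda$, it needs $\Omega(\Lambda)$ parallel steps, $\Omega(\min\{\chi,n\}\Lambda)$ rounds, and $\Omega(\sqrt{n\min\{\chi,n\}}\,\Lambda)$ transmissions.
\item[(c)] On some such network with symmetric $W$, the bounds in (b) hold with $\sqrt\chi$ in place of $\chi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Peng, Tang and Jia \cite[Theorem 3.1 and Appendix F]{ptj} prove the following for $N$ and $\Lambda$ above universal constants. In sufficiently high dimension, a randomized algorithm needs $\Omega(N+\sqrt N\Lambda)$ component queries to reach expected gradient norm $\epsilon$, even if each of the $N$ components is $L$-smooth. Their instances satisfy Assumption~\ref{A1}, and dividing by $n$ gives $\Omega(m+\sqrt{m/n}\Lambda)$ parallel steps. Together with Theorem~\ref{lower}, this matches every term in Theorem~\ref{main}.
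\end{remark}

\subsection{Two regimes}
\textbf{Many samples per node, $n\le m$.} The parallel time is $O((N+\sqrt N\Lambda)/n)$, a linear speedup over the optimal centralized method, and the coefficient of $\Lambda$ in the rounds is $O(\chi)$. The corresponding statement in \cite{xkk} requires $m=\Omega(n\chi^6)$ and has coefficient $\chi^3$.

\smallskip\noindent
\textbf{Many nodes, $n>m$.} Take $m=1$ and a bounded-degree expander. Per unit of $\Lambda$, \LC\ spends $O(\sqrt n)$ gradients, $O(\sqrt n)$ messages and $O(1)$ rounds, although typical nodes are at distance $\Theta(\log n)$. Each earlier bound in Table~\ref{tab} has at least $n$ messages, and either $n$ gradients or a logarithmic factor in the rounds.

\section{Convergence analysis}\label{ana}
\subsection{Auxiliary relationships}
Assumptions \ref{A1} and \ref{A2} and the parameters above are in force. The matrix $M$ need not preserve averages, but it nearly does.

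\begin{lemma}\label{mix}
Fix $Z\in\R^{n\times p}$ and let $s=|Z-\overline Z|$. Then
\[
\E\,\overline{MZ}=\overline Z,\qquad \E|MZ-\overline Z|^2\le s^2/4,\qquad \E\|\overline{MZ}-\overline Z\|^2\le\tau s^2/n .
\]
\end{lemma}

The next lemma is the central one. It says that a call of $\Cone$ acts like an inexact gradient step with step-size $\alpha H$, which may be much larger than $1/L$.

\begin{lemma}\label{cone}
Suppose $(H-1)\tau\le3n/20$. For fixed $x,v$, the point $x^+=\Cone(x,v,H)$ satisfies
\[
\E F(x^+)\le F(x)-\frac\alpha4\sum_{h=0}^{H-1}\E\|\nabla F(\Cone(x,v,h))\|^2-\frac{\E\|x^+-x\|^2}{7\alpha H}+\frac{3\alpha H}2\|v-\nabla F(x)\|^2 .
\]
\end{lemma}

The outer estimator controls the last term.

\begin{lemma}\label{err}
$\displaystyle\sum_{t=0}^{T-1}\E\|v^t-\nabla F(x^t)\|^2\le\frac{2L^2}{H^2}\sum_{t=0}^{T-1}\E\|x^{t+1}-x^t\|^2$.
\end{lemma}

The following two lemmas turn the spectral gap into bounds on the cost of each operation.

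\begin{lemma}\label{geo}
(a) $D=O(\kappa\log n)$.

(b) If $H\ge2$, then $\tau H\le3D/20$, $9^H\le\sqrt{n/\kappa}$, and $D9^H=O(\sqrt{n\bar\kappa})$.

(c) For a set $S$ of $s\ge1$ nodes, the mean distance from $S$ to a uniformly random node is at most $4\kappa(n/s)^{1/3}$. The same holds for the distance to $S$.
\end{lemma}

\begin{lemma}\label{cost}
(a) A full gradient takes $N$ gradients, $m$ parallel steps, and at most $2D$ rounds and $2n$ messages.

(b) A call of $\Diff(\cdot,\cdot,b)$ takes at most $4b$ gradients, $2\lceil b/n\rceil$ parallel steps and $4D$ rounds, and $O(\min\{n,n^{1/4}(b\bar\kappa)^{3/4}\})$ expected messages.

(c) A call of $\Cone(\cdot,\cdot,h)$ with $h\le H$ takes at most $\sqrt n$ gradients, $2H$ parallel steps and $4D$ rounds, and $O(\sqrt{n\bar\kappa})$ messages.
\end{lemma}

For the lower bounds, let $A_1,\dots,A_k$, with $k\ge2$, be disjoint sets of $s$ nodes each. A \emph{collector} is a set $S$ with a sink $\omega\in S$, such that every node of $S$ has a path to $\omega$ inside $S$ and $S$ meets more than $k/2$ of the sets $A_a$.

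\begin{lemma}\label{chain}
There is a universal $c_1>0$ such that the following holds. Suppose that every collector has at least $\mu$ nodes and contains a node whose distance to the sink is at least $d$. If $Q:=\lfloor c_1\Lambda s\sqrt k/n\rfloor\ge1$ and $p$ is sufficiently large, then a correct $R$-bounded algorithm needs at least $Q\mu/4$ transmissions, $Qd/2$ rounds, and $(Q-1)/2$ parallel steps.
\end{lemma}

\begin{lemma}\label{net}
Let $1\le\nu\le n/2$ be an integer and let $k=\lfloor n/\nu\rfloor$. There is a network satisfying Assumption~\ref{A2}, with $\chi\le64\nu$, whose nodes are partitioned into $k$ \emph{legs} with the following property. Leg $a$ contains a set $A_a$ of $\lceil\nu/2\rceil$ nodes such that every path from $A_a$ to another leg visits more than $\nu/2$ nodes of leg $a$. There is also such a network with symmetric $W$ and $\sqrt\chi\le64\nu$. For $\nu=1$ one may take $W=J$.
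\end{lemma}

\subsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem \ref{main}]
Lemma~\ref{geo}(b) and $D<n$ give $(H-1)\tau\le3n/20$. Apply Lemma~\ref{cone} conditionally on $(x^t,v^t)$, sum over $t$, and use Lemma~\ref{err}. The displacement terms can be dropped because
\[
\frac{3\alpha H}{2}\cdot\frac{2L^2}{H^2}=\frac3{64\alpha H}\le\frac1{7\alpha H}.
\]
What remains is $\frac\alpha4TH\,\E\|\nabla F(\widehat x)\|^2\le\Delta$. Hence $\E\|\nabla F(\widehat x)\|^2\le32L\Delta/(TH)\le\epsilon^2$.

By Lemma~\ref{cost}, there are $O(TD)=O(D+D\Lambda/H)$ rounds. Since $H\ge1$ and $H\ge\frac12\min\{D/(20\chi),\Lambda\}$, we have $D\Lambda/H\le\min\{D\Lambda,\,40\chi\Lambda+2D\}$. This proves the bound on rounds.

Iteration $t=0$ and the output step cost $O(N)$ gradients, $O(m+\Lambda)$ parallel steps and $O(n)$ messages. Among the other $T-1\le32\Lambda/H$ iterations, a fraction at most $1/q$ compute a full gradient, and a fraction at most $2^{-\ell}$ use the batch size $b_\ell$. For $\ell=K-j<K$,
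\[
b_\ell\le8H^24^K2^{-5j/3}\le8(n/\bar\kappa)2^{-5j/3}.
\]
It follows that $\sum_{\ell\le K}b_\ell2^{-\ell}=O(H^22^K+H^2q)=O(H\sqrt N)$. Also $N/q\le2H\sqrt N$. So these iterations cost on average $O(H\sqrt N)$ gradients and $O(H+H\sqrt N/n)$ parallel steps. Their average expected number of messages is of order
\[
\frac nq+\frac n{2^K}+\sum_{j=1}^K\frac{n\,2^{-5j/4}}{2^{K-j}}+\sqrt{n\bar\kappa}
=O\Big(\frac n{2^K}+\sqrt{n\bar\kappa}\Big)=O(H\sqrt{n\bar\kappa}).
\]
Multiplying by $32\Lambda/H$ gives the remaining three cost bounds. The estimate of $D$ is Lemma~\ref{geo}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Part (a) is proved at the end of Appendix~\ref{app:chain}. Put $\kappa=\chi$ for (b) and $\kappa=\sqrt\chi$ for (c), and take the corresponding network of Lemma~\ref{net} with
\[
\nu=\max\{1,\lfloor\min\{\kappa/64,n/2\}\rfloor\}=\Theta(\min\{\kappa,n\}).
\]
Its second singular value is at most $\lambda$. By continuity, a convex combination of $W$ and the identity has second singular value exactly $\lambda$ on the same graph.

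A collector for $A_1,\dots,A_k$ meets more than $k/2$ of these sets, and hence at least two. So more than $k/4$ of the sets it meets lie in legs that do not contain the sink, and it has at least $k\nu/8\ge n/16$ nodes. Moreover, $s\sqrt k/n\ge\sqrt{\nu/(8n)}$. If $Q\ge1$, Lemma~\ref{chain} gives $\Omega(\sqrt{n\nu}\Lambda)$ transmissions. If $Q=0$, then $\sqrt{n\nu}\Lambda=O(n)$ and part (a) gives the same bound.

Next, form two disjoint groups, each the union of $\lfloor k/2\rfloor$ of the sets $A_a$. Each group has at least $n/12$ nodes. A collector for this pair meets both groups, so it contains a node at distance at least $\nu/2$ from the sink. Here $Q=\Omega(\Lambda)$, and $Q\ge2$ if $c_0$ is large. Lemma~\ref{chain} gives $\Omega(\nu\Lambda)$ rounds and $\Omega(\Lambda)$ parallel steps.
\end{proof}

\section{Conclusions}
Over directed networks with doubly stochastic weights, one method attains the worst-case optimal number of gradients, parallel steps, rounds and messages for Problem~\eqref{P}, up to universal constants and for every ratio of nodes to samples. For symmetric weights and $n\gg m$, we leave open whether $O(D+\sqrt\chi\Lambda)$ rounds are compatible with $O(N+\sqrt N\Lambda)$ gradients. The obstacle for our argument is that Chebyshev mixing has signed weights, which cannot be sampled as in \eqref{M}.

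\appendix
\section{Proof of Lemma \ref{mix}}
The rows of $M$ sum to one, so we may assume $\overline Z=0$. The first claim follows from $\E M=W^\tau$. The vector $(MZ)_i$ is the average of eight independent vectors, each equal to $Z_r$ with probability $(W^\tau)_{ir}$. Hence
\[
\E\|(MZ)_i\|^2\le\|(W^\tau Z)_i\|^2+\frac18\sum_r(W^\tau)_{ir}\|Z_r\|^2 .
\]
Averaging over $i$ gives $\E|MZ|^2\le(\lambda^{2\tau}+\frac18)s^2\le(e^{-4}+\frac18)s^2\le s^2/4$.

For the last claim, let $Z^{(u)}=P_{c,u}\cdots P_{c,1}Z$. Since the columns of $W$ sum to one, $\E|Z^{(u)}|^2=s^2$ and $\overline{Z^{(u)}}$ is a martingale. Given $Z^{(u)}$, the rows of $Z^{(u+1)}$ are independent. The conditional variance of their mean is therefore at most $n^{-2}\sum_{i,r}w_{ir}\|Z_r^{(u)}\|^2=|Z^{(u)}|^2/n$. Thus $\E\|\overline{Z^{(\tau)}}\|^2\le\tau s^2/n$, and averaging over $c$ preserves this bound. \qed

\section{Proof of Lemma \ref{cone}}
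We analyze the full recursion \eqref{inner}. Write $\bar x^h=\overline{X^h}$ and $\bar y^h=\overline{Y^h}$, and let $z^0=x$ and $z^{h+1}=\bar x^h-\alpha\bar y^h$. Define
\[
a_h=\|X^h-z^h\|_*,\quad d_h=\|Y^h-\bar y^h\|_*,\quad\delta_h=\|X^{h+1}-X^h\|_*,\quad g_h=\|\bar y^h\|_* .
\]
Both $\|X^h-\bar x^h\|_*$ and $\|\bar x^h-z^h\|_*$ are at most $a_h$, and $a_0=d_0=0$.

\emph{Step 1: disagreement.} Lemma~\ref{mix}, Assumption~\ref{A1} and the triangle inequality give
\[
a_{h+1}\le\tfrac12(a_h+\alpha d_h),\qquad d_{h+1}\le\|Y^{h+1}-\bar y^h\|_*\le\tfrac12d_h+L\delta_h,\qquad\delta_h\le a_{h+1}+\alpha g_h+a_h .
\]
The middle bound uses that $j(i,h)$ is independent of $(X^h,X^{h+1})$. Let $A$ and $B$ be the Euclidean norms of $(a_h)_{h\le H}$ and $(d_h)_{h\le H}$, and let $C$ and $G$ be those of $(\delta_h)_{h<H}$ and $(g_h)_{h<H}$. Then $A\le\alpha B$, $B\le2LC$ and $C\le2A+\alpha G$. Since $\alpha L=1/8$,
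\begin{equation}\label{ABC}
C\le2\alpha G,\qquad B\le G/2,\qquad A\le\alpha G/2 .
\end{equation}

\emph{Step 2: drift of the tracker.} Let $e=v-\nabla F(x)$ and $\xi^h=\bar y^h-e-\frac1n\sum_i\nabla f_i(X_i^h)$, so that $\xi^0=0$. The increment $\xi^{h+1}-\xi^h$ is the sum of two terms. The first is $\overline{M_hY^h}-\bar y^h$, which is centered given the past and has second moment at most $\tau d_h^2/n$. The second is the average of the $n$ sampling errors in \eqref{inner}. These errors are independent and centered given the past and $M_h$, so their average has second moment at most $L^2\delta_h^2/n$. By orthogonality and \eqref{ABC},
\begin{equation}\label{xi}
\E\|\xi^h\|^2\le\frac{\tau B^2+L^2C^2}n\le\frac{\tau G^2}{3n},\qquad
\sum_{h<H}\E\|\xi^h\|^2\le\frac{(H-1)\tau G^2}{3n}\le\frac{G^2}{20}.
\end{equation}
Smoothness of the $f_i$ also gives $\E\|\bar y^h-\nabla F(\bar x^h)\|^2\le3\|e\|^2+3\E\|\xi^h\|^2+3L^2a_h^2$.

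\emph{Step 3: descent.} Smoothness of $F$ gives
\[
F(z^{h+1})\le F(\bar x^h)-\frac\alpha2\|\nabla F(\bar x^h)\|^2-\frac{7\alpha}{16}\|\bar y^h\|^2+\frac\alpha2\|\bar y^h-\nabla F(\bar x^h)\|^2 .
\]
Given $(X^h,Y^h)$, both $\bar x^{h+1}$ and $X_\iota^{h+1}$ have mean $z^{h+1}$. Hence $\E F(\bar x^{h+1})$ and $\E F(X_\iota^{h+1})$ are both at most $\E F(z^{h+1})+\frac L2a_{h+1}^2$. In addition, $\E\|\nabla F(X^h_\iota)\|^2\le2\E\|\nabla F(\bar x^h)\|^2+2L^2a_h^2$. Summing over $h<H$ and using \eqref{xi},
\[
\E F(x^+)\le F(x)-\frac\alpha4\sum_{h<H}\E\|\nabla F(X_\iota^h)\|^2+\frac{3\alpha H}2\|e\|^2-\Big(\frac7{16}-\frac3{40}\Big)\alpha G^2+\Big(2\alpha L^2+\frac L2\Big)A^2 .
\]
By \eqref{ABC}, the last two terms add up to at most $-(\frac7{16}-\frac3{40}-\frac1{128}-\frac1{64})\alpha G^2\le-\alpha G^2/3$.

\emph{Step 4: displacement.} We have
\[
x^+-x=-\alpha\sum_{h<H}\bar y^h+\sum_{h=1}^{H-1}(\bar x^h-z^h)+(X_\iota^H-z^H).
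\]
Therefore $\|x^+-x\|_*\le\sqrt H(\alpha G+A)\le\frac32\alpha\sqrt HG$, and so $\alpha G^2/3\ge\E\|x^+-x\|^2/(7\alpha H)$. Since $X_\iota^h$ has the law of $\Cone(x,v,h)$, the lemma follows. \qed

\section{Proof of Lemma \ref{err}}
The vector $\Diff(x,y,b)$ has mean $\nabla F(x)-\nabla F(y)$ and variance at most $L^2\|x-y\|^2/b$. For $b\ge n$, this follows from independence and Assumption~\ref{A1}. For $b<n$, condition on the selected nodes. The variance within nodes is divided by $b$, and sampling without replacement divides the variance between nodes by at least $b$.

Let $e^t=v^t-\nabla F(x^t)$. If $q$ divides $t$, then $e^t=0$. Otherwise,
\[
\E\|e^t\|^2\le\E\|e^{t^-}\|^2+c_t,\qquad c_t:=\frac{L^22^{\ell(t)}}{b_{\ell(t)}}\sum_{u=t^-}^{t-1}\E\|x^{u+1}-x^u\|^2 .
\]
So $\E\|e^t\|^2$ is at most the sum of the $c_u$ along the sequence $t,t^-,(t^-)^-,\dots$, stopped just before it reaches $q\lfloor t/q\rfloor$.

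Below level $K$, the map $t\mapsto t^-$ deletes the lowest nonzero binary digit. An index $u$ with $\ell(u)=\ell<K$ therefore occurs in the sequence of $t$ only if $u\le t<u+2^\ell$. An index with $\ell(u)=K$ occurs for at most $q$ values of $t$. For a fixed level, the intervals $[u^-,u)$ are disjoint. Hence
\[
\sum_{t<T}\E\|e^t\|^2\le L^2\Big(\sum_{\ell<K}\frac{4^\ell}{b_\ell}+\frac{2^Kq}{b_K}\Big)\sum_{t<T}\E\|x^{t+1}-x^t\|^2 .
\]
By \eqref{batch} and $\sum_{j\ge1}2^{-j/3}<4$, the bracket is at most $2/H^2$. \qed

\section{Proofs of Lemmas \ref{geo} and \ref{cost}}\label{app:cost}
\begin{proof}[Proof of Lemma \ref{geo}]
We first show that, if no path of length at most $t$ leads from $S$ to $S'$, then
\begin{equation}\label{sep}
\sqrt{|S||S'|}\le2ne^{-t/\kappa}.
\end{equation}
For a polynomial $\pi$ of degree at most $t$, we have $\mathbf1_{S'}^\top\pi(W)\mathbf1_S=0$. Thus $|S||S'|/n\le\|\pi(W)-J\|\sqrt{|S||S'|}$. The choice $\pi(u)=u^t$ gives $\|\pi(W)-J\|\le e^{-t/\chi}$. If $W$ is symmetric and $\lambda>0$, take $\pi(u)=\mathsf T_t(u/\lambda)/\mathsf T_t(1/\lambda)$, where $\mathsf T_t$ is the Chebyshev polynomial. Since $\operatorname{arccosh}(1/\lambda)\ge\sqrt{1-\lambda}$, this gives $\|\pi(W)-J\|\le2e^{-t/\sqrt\chi}$. This proves \eqref{sep}.

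(a) Take a shortest path of length $D$ and let $t=\lceil D/3\rceil-1$. Applying \eqref{sep} to its first and last $t+1$ nodes yields $D/3\le2en\,e^{-D/(3\kappa)}$. With $y=D/\kappa$, this gives $ye^{y/3}\le17n/\kappa$, which implies (a).

(b) If $H\ge2$, then $H\le D/(20\chi)$, and $\tau\le3\chi$ gives the first claim. Also $y\ge20H\ge40$, so $e^{y/6}\le\sqrt{n/\kappa}$ and in particular $\bar\kappa=\kappa$. The other two claims follow from $9^H\le e^{0.11y}$ and $ye^{0.11y}=O(e^{y/6})$.

(c) By \eqref{sep}, the fraction of nodes at distance more than $t$ from $S$, or to $S$, is at most
\[
\min\{1,(4n/s)e^{-2t/\kappa}\}\le(4n/s)^{1/3}e^{-2t/(3\kappa)}.
\]
The sum over $t\ge0$ is at most $(4n/s)^{1/3}(1+3\kappa/2)\le4\kappa(n/s)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cost}]
(a) Broadcast along a shortest-path out-tree and add the results along a shortest-path in-tree. Each edge of each tree carries one message.

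(b) The computation counts are immediate. If $b\kappa\ge n$, use the trees in (a). Otherwise let $s=\lceil n^{1/4}(b\kappa)^{3/4}\rceil\le n$, and let $S$ consist of the first $s$ nodes in a breadth-first search from the root. Add a shortest path from $S$ to each selected node. By Lemma~\ref{geo}(c), the union has on average at most $s+4b\kappa(n/s)^{1/3}\le5s$ nodes. It is spanned by an out-tree of depth at most $2D$, along which the root sends $(x,y)$. The same construction in the reversed graph gives the in-tree for the sum.

(c) Only $2\le h\le H$ needs proof. We have $|U_u|\le9^{h-u}$. So the call takes at most $2\sum_{u=1}^h|U_u|\le9^h$ gradients, in $2h$ parallel steps. Distributing $(x,v)$ along a shortest-path tree and returning the result take at most $2D$ rounds and $D(9^h+1)$ messages.

To apply one product $P_{c,\tau}\cdots P_{c,1}$ in step $u$ to the pair $(X^u-\alpha Y^u,Y^u)$, trace the rows in $U_{u+1}$ backwards through its factors. Each factor has at most $|U_{u+1}|$ relevant rows. For each such row, one node receives one pair from one in-neighbor, so the factor takes one round with at most one message per edge. Processing the eight products in turn, all the mixing takes at most $8\tau h$ rounds and $\tau9^h$ messages. Lemma~\ref{geo}(b) now gives the claim.
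\end{proof}

\section{Proof of Lemma \ref{chain}}\label{app:chain}
\subsection{Step 1: the instance}
Write $x=(x_1,\dots,x_Q)$ with $x_t\in(\R^{p_0})^k$; any further coordinates are ignored. Let $u_{t,a}$ be supported on the $a$-th copy of $\R^{p_0}$, with independent uniform entries $\pm p_0^{-1/2}$. For each $t$ these $k$ vectors are orthonormal. Put
\[
\theta_t=\frac1{\sqrt k}\sum_au_{t,a},\qquad\phi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\sigma_t=\langle\theta_t,\phi(x_t)\rangle,\qquad\sigma_0=1 .
\]
Let $\psi(\sigma)=3y^2-2y^3$, where $y=\min\{1,\max\{0,8\sigma-6\}\}$. Then $\psi=\psi'=0$ on $(-\infty,\frac34]$, $\psi=1$ on $[\frac78,\infty)$, and $0\le\psi'\le12$. With $\eta=2^{-13}$, define
\begin{align*}
h_a(x)&=\frac{\eta\|x\|^2}{2\sqrt k}-\sum_{t=1}^Q\psi(\sigma_{t-1})\Big(\langle u_{t,a},\phi(x_t)\rangle+\frac1{\sqrt k}\Big),\\
\Psi(x)&=\frac1{\sqrt k}\sum_ah_a(x)=\frac\eta2\|x\|^2-\sum_{t=1}^Q\psi(\sigma_{t-1})(\sigma_t+1).
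\end{align*}
The map $\phi$ and its first two derivatives are bounded independently of the dimension, and $\psi'$ is Lipschitz. The $t$-th summand involves only $x_{t-1}$ and $x_t$. Summing over even and odd $t$ separately shows that every $h_a$ is $L_0$-smooth for a universal $L_0$. Clearly $\Psi(0)-\inf\Psi\le2Q$.

We claim that
\begin{equation}\label{large}
\sigma_Q<7/8\quad\Longrightarrow\quad\|\nabla\Psi(x)\|\ge\eta/2 .
\end{equation}
Let $t$ be the first index with $\sigma_t<7/8$, and let $\zeta=\sqrt{1+\|x_t\|^2}$. The gradient of $\Psi$ in block $t$ is
\[
g=-\frac\gamma\zeta\big(\theta_t-\sigma_t\phi(x_t)\big)+\eta\zeta\phi(x_t),
\]
where $\gamma=1+\psi'(\sigma_t)(1+\sigma_{t+1})\in[1,25]$ for $t<Q$, and $\gamma=1$ for $t=Q$. Consequently,
\[
\langle\theta_t,g\rangle=-\frac{\gamma(1-\sigma_t^2)}\zeta+\eta\zeta\sigma_t,\qquad
\langle\phi(x_t),g\rangle=-\frac{\gamma\sigma_t}{\zeta^3}+\eta\Big(\zeta-\frac1\zeta\Big).
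\]
If $\sigma_t\le-\frac12$, the first expression is at most $-\eta/2$. If $|\sigma_t|\le\frac78$ and $\zeta\le32$, it is at most $-\frac{15}{2048}+\frac8{2048}<-\eta/2$. If $\zeta>32$, the second expression is at least $31\eta-25\cdot2^{-15}>\eta/2$. This proves \eqref{large}.

Let $\beta=s\sqrt k/n$ and $\rho=4\epsilon L_0/(\eta\beta L)$. Set $f_{i,j}(x)=(L\rho^2/L_0)h_a(x/\rho)$ for $i\in A_a$, and $f_{i,j}=0$ at all other nodes. Every component is $L$-smooth, and $F(x)=\beta(L\rho^2/L_0)\Psi(x/\rho)$. The initial gap is at most $32QL_0\epsilon^2/(\eta^2\beta L)$, which is at most $\Delta$ for $c_1=\eta^2/(32L_0)$. By \eqref{large}, $\|\nabla F(x)\|\ge2\epsilon$ unless $\sigma_Q(x/\rho)\ge7/8$. In Steps 2 and 3, points are measured in units of $\rho$.

\subsection{Step 2: what a query can depend on}
Fix the randomness of the algorithm, and regard the output of node $1$ as one more query. The \emph{level} of a point is the largest $t$ with $\sigma_t>3/4$. Let $h_a^{[t]}$ be $h_a$ with its sum truncated after the $t$-th term. It depends only on $u_{t,a}$ and on the $u_{t',a'}$ with $t'<t$. At points of level less than $t$, it has the same value and gradient as $h_a$.

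Let $r_0=1$, and let $r_t$ be the first round containing a query of level at least $t$. Suppose that $r_Q$ is finite, and fix $1\le t\le Q$. Choose a node $\omega$ that makes such a query in round $r_t$. Let $z$ be its first such query, made in parallel step $c$ of that round. Put $I=\{r_{t-1},\dots,r_t-1\}$. Let $\delta(i)$ be the length of a shortest path from $i$ to $\omega$ on which every node other than $\omega$ transmits at some time in $I$. Let $S=\{i:\delta(i)\le|I|\}$.

The tuple $(t,r_{t-1},r_t,\omega,c,S)$ defines a simulation. Before round $r_{t-1}$, run all nodes with the functions $h_a^{[t-1]}$. From then on, run only the nodes of $S$, with the functions $h_a^{[t]}$, and treat all other nodes as silent. We claim that, for $r_{t-1}\le r\le r_t$, every node with $\delta(i)\le r_t-r$ begins round $r$ in the same state as in the real execution.

For $r=r_{t-1}$, this holds because all earlier queries have level less than $t-1$. For the inductive step, let $\delta(i)\le r_t-r-1$, and note that all queries in round $r$ have level less than $t$. An in-neighbor $i'$ that equals $\omega$ or transmits during $I$ has $\delta(i')\le r_t-r$, so it acts identically in both executions. Any other in-neighbor is silent in both. This proves the claim. In particular, the simulation reproduces $z$.

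\subsection{Step 3: counting}
For a \emph{fixed} tuple, let $\tilde z$ be the simulated query, or $0$ if there is none. It is independent of the vectors $u_{t',a}$ with $t'>t$, and of the vectors $u_{t,a}$ with $A_a\cap S=\emptyset$. For each such vector $u_{t',a}$, Hoeffding's inequality gives
\[
\mathbb P\Big(\langle u_{t',a},\phi(\tilde z_{t'})\rangle>\frac1{25\sqrt k}\Big)\le\exp\Big(-\frac{p_0}{1250k}\Big).
\]
The number of tuples and vectors is bounded in terms of $n,Q,R$. For large $p_0$, therefore, with probability at least $3/4$ none of these events occurs for any tuple. By Markov's inequality and Step 1, $r_Q$ is finite with probability at least $3/4$. Both statements hold with probability at least $1/2$, over the instance and the algorithm's randomness.

On that event, $\sigma_{t'}(z)\le1/25$ for $t'>t$, and so $\sigma_t(z)>3/4$. If $S$ met at most $k/2$ of the sets $A_a$, the Cauchy--Schwarz inequality would give $\sigma_t(z)\le1/\sqrt2+1/25<3/4$. Thus $S$ is a collector with sink $\omega$, and $|S|\ge2$. It follows that $|I|\ge\max\{d,1\}$, and that at least $|S|-1\ge\mu/2$ transmissions occur during $I$.

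The $Q$ intervals $I$ are disjoint, which gives the bounds on transmissions and rounds. For parallel steps, first insert silent rounds so that each round contains at most one step; this changes only $R$. Then $r_1<\dots<r_{Q-1}$ mark distinct steps. Each bound holds on average over the instances, and hence for some instance. \qed

\subsection{Proof of Theorem \ref{lower}(a)}
For transmissions, take $k=n$, $Q=1$ and $f_{i,j}(x)=\frac L2\|x\|^2-8\epsilon\sqrt n\langle u_{1,i},x\rangle$. Then $\nabla F(x)=Lx-8\epsilon\theta_1$, and the gap is $32\epsilon^2/L\le\Delta$. If $\|\nabla F(\widehat x)\|<2\epsilon$, then $\langle\theta_1,\widehat x/\|\widehat x\|\rangle>3/4$. The output of node $1$ is reproduced by simulating only the set $S$ formed by node $1$ and all nodes that ever transmit. The union bound of Step 3, taken over $S$ and applied to the normalized output, shows that $|S|>n/2$ with probability at least $1/2$. This forces $\Omega(n)$ transmissions.

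For rounds, take nodes $i,i'$ such that the distance from $i$ to $i'$ is $D$. Let every component be $\frac L2\|x\|^2$, and at node $i$ add $\pm4\epsilon n$ times the first coordinate of $x$, with a uniformly random sign. The gap is $8\epsilon^2/L\le\Delta$. Until $D$ rounds have been completed, the state of $i'$ does not depend on the sign. Every fixed point has squared gradient norm at least $16\epsilon^2$ on average over the sign. Hence $i'$ outputs that early with probability at most $1/16$. \qed

\section{Proof of Lemma \ref{net}}
For $\nu=1$, use the complete graph with $W=J$ and singleton legs. Otherwise, split the nodes into $k$ legs of sizes $\nu_a\in[\nu,2\nu)$. Label the nodes of leg $a$ by $(a,1),\dots,(a,\nu_a)$ and call $(a,1)$ its base. Join each ordered pair of distinct bases by an arc of weight $1/(4k)$.

In the directed case, for each $a$ and each $2\le h\le\nu_a$, add weight $1/(8\nu)$ to every arc of the cycle
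\[
(a,1)\to(a,h)\to(a,h-1)\to\dots\to(a,1).
\]
In the symmetric case, instead join consecutive nodes of each leg with weight $1/8$ in both directions. At every node the incoming and outgoing weights agree and are at most $1/2$. Filling in the diagonal gives a doubly stochastic $W$. A path from $(a,h)$ to another leg must visit $(a,h),\dots,(a,1)$, so $A_a=\{(a,h):\nu/2<h\le\nu\}$ has the required property.

Write $W=(I+P)/2$ with $P$ doubly stochastic. For $z\in\R^n$, the bound $\|Pz\|\le\|z\|$ gives
\[
\|Wz\|^2\le\langle z,Wz\rangle=\|z\|^2-\mathcal D(z),\qquad\mathcal D(z):=\tfrac12\sum_{i,r}w_{ir}(z_i-z_r)^2 .
\]
Let $c$ be the mean of $z$ over the bases. The arcs between bases contribute $\frac14\sum_a(z_{a,1}-c)^2$ to $\mathcal D(z)$. Put $\Sigma=\sum_{a,h}(z_{a,h}-z_{a,1})^2$. The legs contribute at least $\Sigma/(16\nu)$ in the directed case and, by Cauchy--Schwarz, at least $\Sigma/(32\nu^2)$ in the symmetric case. For $z\perp\mathbf1$,
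\[
\|z\|^2\le\|z-c\mathbf1\|^2\le2\Sigma+4\nu\sum_a(z_{a,1}-c)^2\le\Gamma\,\mathcal D(z),
\]
with $\Gamma=32\nu$ and $\Gamma=64\nu^2$, respectively. Thus $\lambda^2\le1-1/\Gamma$, and $\chi\le2\Gamma$. \qed

\begin{thebibliography}{99}\small
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{cfm} F. R. K. Chung, V. Faber, and T. A. Manteuffel, \emph{An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian}, SIAM J. Discrete Math., 7 (1994).
\bibitem{even} M. Even, \emph{Stochastic gradient descent under Markovian sampling schemes}, ICML, 2023; arXiv:2302.14428.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, \emph{SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator}, NeurIPS, 2018.
\bibitem{voter} R. A. Holley and T. M. Liggett, \emph{Ergodic theorems for weakly interacting infinite systems and the voter model}, Ann. Probab., 3 (1975).
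\bibitem{destress} B. Li, Z. Li, and Y. Chi, \emph{DESTRESS: Computation-optimal and communication-efficient decentralized nonconvex finite-sum optimization}, arXiv:2110.01165.
\bibitem{dearest} L. Luo and H. Ye, \emph{An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization}, arXiv:2210.13931, 2022 version.
\bibitem{dearest2} L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye, \emph{On the complexity of decentralized smooth nonconvex finite-sum optimization}, arXiv:2210.13931, revised version.
\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, \emph{Walkman: A communication-efficient random-walk algorithm for decentralized optimization}, arXiv:1804.06568.
\bibitem{gtpage} D. Metelev, S. Chezhegov, A. Rogozin, A. Beznosikov, A. Sholokhov, A. Gasnikov, and D. Kovalev, \emph{Decentralized finite-sum optimization over time-varying networks}, arXiv:2402.02490.
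\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, \emph{SARAH: A novel method for machine learning problems using stochastic recursive gradient}, ICML, 2017.
\bibitem{pr} M. Parnas and D. Ron, \emph{Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms}, Theoret. Comput. Sci., 381 (2007).
\bibitem{ptj} Y. Peng, Z. Tang, and W. Jia, \emph{Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness}, arXiv:2609.00045.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, \emph{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, ICML, 2017.
\bibitem{sunhong} H. Sun and M. Hong, \emph{Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms}, IEEE Trans. Signal Process., 67 (2019).
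\bibitem{dget} H. Sun, S. Lu, and M. Hong, \emph{Improving the sample and communication complexity for decentralized non-convex optimization: A joint gradient estimation and tracking approach}, arXiv:1910.05857.
\bibitem{xkk} R. Xin, U. A. Khan, and S. Kar, \emph{Fast decentralized non-convex finite-sum optimization with recursive variance reduction}, SIAM J. Optim., 32 (2022); arXiv:2008.07428.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, \emph{Stochastic nested variance reduction for nonconvex optimization}, J. Mach. Learn. Res., 21 (2020).
\end{thebibliography}
\end{document}
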